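\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathsf P}

\begin{document}
\title{\bf Time-Invariant Indefinite Linear-Quadratic Control with Hidden Control-Dependent Noise: The Exact Well-Posedness Threshold and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad This paper studies an indefinite linear-quadratic problem in which the control multiplies a Brownian motion that the controller does not observe. The controller sees a common noise and a linear function of the state corrupted by nondegenerate white noise. We assume that the matrix coefficients are constant, that the state multiplies only the common noise, and that the hidden noise multiplied by the control is independent of the other noises. For this class we find the threshold of well-posedness for every sensor matrix. There is a number $\kappa$ such that the cost is coercive if and only if $\kappa>0$, and is unbounded below if $\kappa<0$. It is the coercivity constant of a fully observed problem of the same dimension, whose diffusion coefficient is in general nonlinear in the control. Positivity of $\kappa$ is equivalent to the existence of a relaxed compensator that is homogeneous of degree two in the state. This criterion is a Riccati equation in several special cases, but the Riccati approach fails in general: a coercive problem may have no quadratic compensator, and deciding well-posedness is NP-hard even with one scalar sensor. As an application, we compute the supremum of the Sharpe ratio for an investor who sees only a noisy book value.

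\vspace{2mm}\noindent\textbf{Keywords.}\quad Indefinite linear-quadratic control, Partial observation, Control-dependent noise, Common noise, Relaxed compensator, NP-hardness.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 49N10, 93E20, 93C41, 68Q17

\section{Introduction}

Fix $T>0$. Let $W^0,W,\overline W,Z$ be independent standard Brownian motions on a complete probability space, and let $\mathscr F$ be their augmented filtration. The process $W^0$ is one-dimensional and is called the common noise. Its augmented filtration is $\mathscr F^0$. The process $Z$ is $d$-dimensional.

\subsection{Motivation}\label{motivation}

An investor holds the amounts $u_t\in\R^d$ in $d$ unlisted assets through an agency. The excess returns are $\mu\,\dd t+\dd Z_t$ with $\mu\ne0$, so her discounted gain satisfies
\[
\dd x_t=\langle u_t,\mu\,\dd t+\dd Z_t\rangle,\qquad x_0=0.
\]
The agency books only a fraction $\gamma_j\in[0,1]$ of the gain on asset $j$, and it reports the book value $x'$ with an error. With $M=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$ and $\tilde\sigma\ne0$,
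\[
\dd x'_t=\langle Mu_t,\mu\,\dd t+\dd Z_t\rangle,\qquad \dd y_t=x'_t\,\dd t+\tilde\sigma\,\dd\overline W_t,\qquad x'_0=y_0=0.
\]

\textbf{Problem (EX).} Find the supremum of $(\E x_T)^2/\operatorname{Var}(x_T)$ over the nonzero strategies that depend only on the past of $y$.

As in \cite{ZL2000}, this leads to minimizing $\E|x_T-c|^2$, a cost whose control weight is zero. Here, however, the portfolio also determines what the investor learns. Its size sets the signal-to-noise ratio of the report, and its direction selects the combination of shocks that is reported.

This suggests the state equation
\begin{equation}\label{state}
\begin{aligned}
\dd X_t={}&(AX_t+Bu_t+b_t)\dd t+(DX_t+Fu_t+\bar b_t)\dd W^0_t\\
&+\sigma\,\dd W_t+\bar\sigma\,\dd\overline W_t+K(u_t)\dd Z_t,\qquad X_0=x,
\end{aligned}
\end{equation}
where $K(\cdot)$ is linear. The controller observes $W^0$ and
\begin{equation}\label{obs}
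\dd Y_t=(GX_t+Hu_t+\tilde b_t)\dd t+\tilde\sigma\,\dd\overline W_t,\qquad Y_0=0.
\end{equation}
The cost functional is
\begin{equation}\label{cost}
\begin{aligned}
J(x;u)=\E\Big[\int_0^T\big\{&\langle QX_t+2q_t,X_t\rangle+2\langle Su_t,X_t\rangle\\
&+\langle Ru_t+2r_t,u_t\rangle\big\}\dd t+\langle LX_T+2l,X_T\rangle\Big],
\end{aligned}
\end{equation}
with no sign condition on the weights. For $K=0$, these are the dynamics and cost of the representative agent in the mean-field game of Chen, Nie and Wu \cite{CNW2025}, with constant coefficients. The frozen mean field is contained in $b,\bar b,\tilde b,q,r,l$. We ask for which weights the infimum of \eqref{cost} is finite when $K\ne0$.

\subsection{Literature review and contributions}

Chen, Li and Zhou \cite{CLZ1998} discovered that a stochastic linear-quadratic (LQ) problem can be well-posed with a negative control weight, because control in the diffusion carries a cost of its own. Under full observation the theory rests on the Riccati equation \cite{RMZ2002}. Sun, Li and Yong \cite{SLY2016} proved that uniform convexity of the cost is equivalent to its strongly regular solvability. Equivalent cost functionals \cite{Y2013} and subsolutions \cite{D2015} give verifiable conditions for this.

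Under partial observation, the separation principle \cite{W1968}, the backward separation approach \cite{WWX2015} and the orthogonal decomposition of \cite{SX2023} all need an estimation error that does not depend on the control. The closest work to ours is \cite{CNW2025}, which points out that this requirement had left the indefinite partially observed problem open. It solves the case in which the control multiplies only the observed common noise. There, uniform convexity, Riccati solvability and the existence of a quadratic \emph{relaxed compensator} are shown to be equivalent. Li, Nie and Wu \cite{LNW2023} allow control in an unobserved diffusion, with definite weights and with information generated by fixed components of the noise.

When $K\neq0$ and the sensor reads the state, the filter is conditionally Gaussian \cite{LS2001}, but its covariance depends on the control. This is the dual effect \cite{BT1974}. Models of this kind have been treated with non-adaptive linear filters \cite{T2005}, and the failure of separation has been studied for bilinear observations \cite{SCJFD2025}. We know of no exact well-posedness criterion for indefinite weights and a general sensor.

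\begin{center}\small
\begin{tabular}{|c|c|c|c|}
\hline
Literature & Weights & Information & Control in hidden noise\\ \hline
\cite{CLZ1998,SLY2016} & Indefinite & Full & No\\ \hline
\cite{WWX2015,SX2023} & Definite & Noisy sensor & No\\ \hline
\cite{LNW2023} & Definite & Fixed noise components & Yes\\ \hline
\cite{CNW2025} & Indefinite & Noisy sensor & No\\ \hline
This paper & Indefinite & Noisy sensor & Yes\\ \hline
\end{tabular}
\end{center}

Our results concern \eqref{state}--\eqref{cost} with constant matrices and invertible $\tilde\sigma$. No observability or rank condition is imposed on $G$. The contributions are as follows.

(1) We identify the exact threshold (Theorem \ref{main}). A large control $u$ reveals a projection $\PP(u)\dd Z$ of the hidden noise, and this projection depends on the direction of $u$. The result is a fully observed nonlinear problem in $\R^n$. Its coercivity constant $\kappa$ equals $\liminf J(x;u)/\|u\|^2$ over admissible controls of growing norm. When $\kappa>0$, its value is the leading term of the partially observed value at large initial states.

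(2) Coercivity is equivalent to a pointwise differential inequality for a function that is homogeneous of degree two in the state (Theorem \ref{compensator}). The inequality reduces to a Riccati equation if the control is scalar, if $Z$ is scalar, or if the system is observable (Proposition \ref{riccati}).

(3) The Riccati theory does not extend to general sensors. For a family of problems with one scalar sensor, the critical control weight encodes the clique number of a graph, so well-posedness is NP-hard to decide (Theorem \ref{hard}). There are also coercive problems with no quadratic compensator (Theorem \ref{noquad}).

We do not decide well-posedness at $\kappa=0$, and we do not claim that an optimal control exists.

Several tools are borrowed. Alternating between acting and waiting is a known device in control with delay \cite{I2006}. Lemma \ref{gram} is a qualitative form of Norris' lemma \cite{N1986}. The smoothing in Appendix \ref{appC} adapts Krylov's shaking of coefficients \cite{K2000}. Section \ref{sec:limits} uses the Motzkin--Straus theorem \cite{MS1965} and the $\ell^\nu$ argument behind Nemirovski's inequality \cite{DGVW2010}. For hardness results on other control design problems, see \cite{BT1997}.

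\subsection{Notations and terminology}

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $M^+$ for the Moore--Penrose inverse of a matrix $M$. The space $L^2_{\mathscr F}$ consists of the progressively measurable processes with $\|u\|^2:=\E\int_0^T|u_t|^2\dd t<\infty$, and $L^2_{\mathscr F^0}$ is defined in the same way. The constant $C$ may change from line to line. Let
\[
\dd\Phi_t=A\Phi_t\,\dd t+D\Phi_t\,\dd W^0_t,\qquad\Phi_0=I.
\]
Both $\Phi$ and $\Phi^{-1}$ solve linear equations, so their suprema have moments of all orders.

Section \ref{sec:problem} states the problem and Section \ref{sec:reduced} proves the threshold theorem. Section \ref{sec:comp} treats compensators, and Section \ref{sec:limits} gives the two negative results. Section \ref{sec:application} solves Problem (EX).

\section{Problem Formulation}\label{sec:problem}

The state, control and observation take values in $\R^n$, $\R^m$ and $\R^{n'}$. We assume the following throughout.

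\textbf{(H1)} $A,B,D,F,G,H,\sigma,\bar\sigma,\tilde\sigma$ are constant matrices, $\tilde\sigma$ is invertible, $K:\R^m\to\R^{n\times d}$ is linear, and $b,\bar b,\tilde b\in L^2_{\mathscr F^0}$.

\textbf{(H2)} $Q,L\in\mathbb S^n$, $R\in\mathbb S^m$, $S\in\R^{n\times m}$, $q,r\in L^2_{\mathscr F^0}$, and $l$ is square-integrable and $\mathscr F^0_T$-measurable.

Each $u\in L^2_{\mathscr F}$ determines a unique solution $(X,Y)$ of \eqref{state}--\eqref{obs}. As in \cite{SX2023}, a control only has to be adapted to the observation that it produces.

\begin{definition}
A control $u\in L^2_{\mathscr F}$ is admissible if $u_t=\alpha_t(Y,W^0)$, $\dd t\times\dd\mathbb P$-a.e., for a progressively measurable functional $\alpha$ on path space. The set of admissible controls is $\mathscr U$.
\end{definition}

A change of $x$ changes $Y$ by an $\mathscr F^0$-adapted process. Hence $\mathscr U$ does not depend on $x$.

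\textbf{Problem (PO).} Determine $V(x)=\inf_{u\in\mathscr U}J(x;u)$.

The problem is \emph{well-posed} at $x$ if $V(x)>-\infty$. It is \emph{coercive} at $x$ if $J(x;u)\ge\delta\|u\|^2-C$ on $\mathscr U$ for some $\delta>0$. Coercivity takes the place of uniform convexity, since $\mathscr U$ need not be a linear space.

The next lemma is where the invertibility of $\tilde\sigma$ is used. Its proof is in Appendix \ref{appA}.

\begin{lemma}\label{law}
Suppose that $(W^0,W,\overline W,Z)$ is a standard Brownian motion for some filtration, and that an adapted pair $(X,Y)$ solves \eqref{state}--\eqref{obs} with $u=\alpha(Y,W^0)$ and $\int_0^T|u_t|^2\dd t<\infty$ a.s. Then the law of $(W^0,W,\overline W,Z,Y)$ is determined by $\alpha$ and the data.
\end{lemma}

\section{The Reduced Control Problem}\label{sec:reduced}

Let
\[
\mathcal N=\bigcap_w\ker(Gw),
\]
where $w$ ranges over all finite products of $A$ and $D$, including the identity. This is the largest subspace of $\ker G$ that is invariant under $A$ and $D$. The case $\mathcal N=\{0\}$ is exact observability \cite{ZC2004}. Let $\pi$ be the orthogonal projection onto $\mathcal N^\perp$. Invariance gives $\Phi_t\mathcal N=\mathcal N$ and $\pi\Phi_t\pi=\pi\Phi_t$.

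For $a\in\R^m$, define
\begin{equation}\label{proj}
\begin{gathered}
\PP(a)=(\pi K(a))^+\pi K(a),\qquad\Sigma(a)=K(a)\PP(a),\\
\Gamma(a)=K(a)\big(I-\PP(a)\big)K(a)^\top=K(a)K(a)^\top-\Sigma(a)\Sigma(a)^\top.
\end{gathered}
\end{equation}
Thus $\PP(a)$ is the orthogonal projection of $\R^d$ onto the row space of $\pi K(a)$. The covariance $\Gamma(a)$ is the shorted operator \cite{A1971} of $K(a)K(a)^\top$ to $\mathcal N$. These maps are Borel but may be discontinuous. They satisfy
\begin{equation}\label{props}
\pi\Sigma(a)=\pi K(a),\qquad|\Sigma(a)|\le C|a|,\qquad\Sigma(\lambda a)=\lambda\Sigma(a)\quad(\lambda\in\R).
\end{equation}

Let $\Lambda$ solve the Lyapunov equation
\[
\dot\Lambda_t+\Lambda_tA+A^\top\Lambda_t+D^\top\Lambda_tD+Q=0,\qquad\Lambda_T=L,
\]
and put
\[
f(t,y,a)=\langle Qy,y\rangle+2\langle Sa,y\rangle+\langle Ra,a\rangle+\tr\big(\Lambda_t\Gamma(a)\big).
\]

\textbf{Problem (RD).} Over all $u\in L^2_{\mathscr F}$, minimize
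\[
\bar J(x;u)=\E\Big[\int_0^Tf(t,\xi_t,u_t)\dd t+\langle L\xi_T,\xi_T\rangle\Big],
\]
where
\begin{equation}\label{xi}
\dd\xi_t=(A\xi_t+Bu_t)\dd t+(D\xi_t+Fu_t)\dd W^0_t+\Sigma(u_t)\dd Z_t,\qquad\xi_0=x.
\end{equation}

This problem is fully observed. By \eqref{props} and standard estimates,
\begin{equation}\label{hom}
\begin{gathered}
\bar J(\lambda x;\lambda u)=\lambda^2\bar J(x;u),\qquad|\bar J(0;u)|\le C\|u\|^2,\\
|\bar J(x;u)-\bar J(0;u)|\le C|x|(|x|+\|u\|).
\end{gathered}
\end{equation}
Set
\[
\kappa=\inf_{u\in L^2_{\mathscr F}\setminus\{0\}}\frac{\bar J(0;u)}{\|u\|^2}\in\R,\qquad v(x)=\inf_{u\in L^2_{\mathscr F}}\bar J(x;u).
\]

\begin{theorem}\label{main}
Under (H1)--(H2), the following hold for every $x\in\R^n$.

(i) $\displaystyle\liminf_{u\in\mathscr U,\ \|u\|\to\infty}\frac{J(x;u)}{\|u\|^2}=\kappa$.

(ii) Problem (PO) is coercive at $x$ if and only if $\kappa>0$. If $\kappa<0$, then $V(x)=-\infty$.

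(iii) If $\kappa>0$, then $\lim_{\lambda\to+\infty}\lambda^{-2}V(\lambda x)=v(x)$.
\end{theorem}

\begin{remark}
Replacing $R$ by $R+\varrho I$ adds $\varrho$ to $\kappa$, so the theorem decides well-posedness for all $\varrho$ but one. The sensor enters $\kappa$ only through $\mathcal N$. Its noise level plays no role, and neither do the inhomogeneous terms. In a mean-field game, $\kappa<0$ therefore means that the representative agent has no best response to any square-integrable $\mathscr F^0$-adapted mean field.
\end{remark}

The proof has two parts. We first show that $J$ and $\bar J$ agree on $\mathscr U$ up to terms of lower order. We then show that large admissible controls perform as well in $\bar J$ as arbitrary ones.

\subsection{Decomposition of the cost}

For $u\in L^2_{\mathscr F}$, write
\begin{equation}\label{split}
X=X^\circ+\xi+e,
\end{equation}
where $X^\circ$ is the state for $x=0$ and $u=0$, and
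\[
\dd e_t=Ae_t\,\dd t+De_t\,\dd W^0_t+K(u_t)\big(I-\PP(u_t)\big)\dd Z_t,\qquad e_0=0.
\]
By \eqref{props}, the last term takes values in $\mathcal N$. Hence $e_t\in\mathcal N$ and $Ge_t=0$.

\begin{lemma}\label{decomp}
For all $x\in\R^n$ and $u\in\mathscr U$,
\[
|J(x;u)-\bar J(x;u)|\le C(1+|x|+\|u\|).
\]
If $b,\bar b,\sigma,\bar\sigma,q,r,l$ vanish, then $J=\bar J$ on $\mathscr U$.
\end{lemma}

\begin{proof}
Let $u=\alpha(Y,W^0)$, and reflect the hidden part of the noise:
\[
\tilde Z_t=\int_0^t\big(2\PP(u_s)-I\big)\dd Z_s.
\]
The integrand is an orthogonal matrix. By L\'evy's theorem, $(W^0,W,\overline W,\tilde Z)$ is a standard $\mathscr F$-Brownian motion. Replacing $Z$ by $\tilde Z$, with the same process $u$, preserves $X^\circ$ and $\xi$ and turns $e$ into $-e$. Since $Ge=0$, it also preserves $Y$, so the relation $u=\alpha(Y,W^0)$ still holds. Lemma \ref{law} shows that $(W^0,u,X^\circ,\xi,e)$ and $(W^0,u,X^\circ,\xi,-e)$ have the same law.

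Substitute \eqref{split} into \eqref{cost}. By this symmetry, the terms linear in $e$ have zero expectation. It\^o's formula for $\langle\Lambda_te_t,e_t\rangle$ gives
\[
\E\Big[\int_0^T\langle Qe_t,e_t\rangle\dd t+\langle Le_T,e_T\rangle\Big]=\E\int_0^T\tr\big(\Lambda_t\Gamma(u_t)\big)\dd t.
\]
Together with the terms quadratic in $(\xi,u)$, this is $\bar J(x;u)$. Every remaining term contains one of $X^\circ,q,r,l$ and is at most linear in $(\xi,u)$. Both assertions follow.
\end{proof}

\subsection{Realization by admissible controls}

While the control is zero, no control-dependent noise enters the state. The controller can then read off the observable part of the state by least squares. The following lemma, proved in Appendix \ref{appB}, shows that an arbitrarily short pause is enough.

\begin{lemma}\label{gram}
For $0\le s<t\le T$, the kernel of $\int_s^t\Phi_\tau^\top G^\top G\Phi_\tau\,\dd\tau$ is almost surely $\mathcal N$.
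\end{lemma}

\begin{proposition}\label{realize}
Let $x\in\R^n$, $\bar u\in L^2_{\mathscr F}$ and $\varepsilon>0$. For all sufficiently large $\lambda$ there are controls $u^\lambda$, bounded uniformly in $\lambda$, such that
\[
\lambda u^\lambda\in\mathscr U,\qquad\bar J(x;u^\lambda)\le\bar J(x;\bar u)+\varepsilon.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1}: Reduction to finitely many decisions.

The functional $\bar J(x;\cdot)$ is continuous for the distance $\|u-u'\|+\|\Sigma(u)-\Sigma(u')\|$. Choose a sequence in $\R^m$, starting at $0$, whose images under $a\mapsto(a,\Sigma(a))$ are dense in the graph of $\Sigma$. Replace $\bar u_t$ by the nearest of the first $k$ points, with distance measured in the graph. By dominated convergence, these controls converge to $\bar u$ in the above distance.

A control with values in a finite set $U\ni0$ is an $L^2$ limit of adapted step processes on uniform grids. Rounding these to $U$ preserves the convergence, and $\Sigma$ is Lipschitz on $U$. Hence there are a finite set $U$, a uniform grid $0=s_0<\dots<s_N=T$, and a $U$-valued adapted step control on this grid whose cost is at most $\bar J(x;\bar u)+\varepsilon/2$.

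Define $V_N(y)=\langle Ly,y\rangle$ and, backwards in $i$,
\[
\mathsf Q_i(y,a)=\E\Big[\int_{s_i}^{s_{i+1}}f(t,\xi_t,a)\dd t+V_{i+1}(\xi_{s_{i+1}})\Big],\qquad V_i=\min_{a\in U}\mathsf Q_i(\cdot,a).
\]
Here $\xi$ starts from $y$ at time $s_i$ and uses the constant control $a$. These functions are continuous in $y$ and have quadratic growth. Let $a_t$ be any $U$-valued adapted step control on the grid, and let $\xi^a$ be its reduced state. The Markov property gives
\begin{equation}\label{regret}
\bar J(x;a)=V_0(x)+\sum_{i<N}\E\big[\mathsf Q_i(\xi^a_{s_i},a_{s_i})-V_i(\xi^a_{s_i})\big].
\end{equation}
The summands are nonnegative, so $V_0(x)\le\bar J(x;\bar u)+\varepsilon/2$.

\textbf{Step 2}: The strategy.

Refine the grid to $t_j=jh$ with $h<1$, and call $\Delta_j=[t_j-h^2,t_j)$, $j\ge1$, the pauses. We construct a step control $a$ as in Step 1. We set $u_t=0$ during the pauses and $u_t=a_t$ otherwise, and apply $\lambda u$ to the true system. Since $\mathscr U$ does not depend on the initial state, we may start the true system at $0$.

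Put
\[
\varphi_t=\int_0^t\Phi_s^{-1}\big[(B-DF)u_s\,\dd s+Fu_s\,\dd W^0_s\big],\qquad\eta_t=\int_0^t\Phi_s^{-1}\Sigma(u_s)\dd Z_s.
\]
The reduced state for $(x,u)$ is $\xi^u_t=\Phi_t(x+\varphi_t+\eta_t)$. The controller knows $\Phi$ and $\varphi$, and has to estimate $\eta$.

Let $Y^\circ$ be the observation under the zero control. On $\Delta_j$ the processes $\varphi$ and $\eta$ are constant, and \eqref{split} gives
\[
\dd Y_t=\lambda G\Phi_t(\varphi_{t_j}+\eta_{t_j})\dd t+\dd Y^\circ_t.
\]
Let $\mathsf O_j=\int_{\Delta_j}\Phi^\top G^\top G\Phi\,\dd t$. By Lemma \ref{gram}, $\mathsf O_j^+\mathsf O_j=\pi$. Therefore
\begin{equation}\label{look}
y_j:=\lambda^{-1}\mathsf O_j^+\int_{\Delta_j}\Phi_t^\top G^\top\dd Y_t-\pi\varphi_{t_j}=\pi\eta_{t_j}+\lambda^{-1}\zeta_j,
\end{equation}
where $\zeta_j=\mathsf O_j^+\int_{\Delta_j}\Phi^\top G^\top\dd Y^\circ$ is a.s.\ finite and depends on neither $\lambda$ nor the control. Put $y_0=0$ and $\mathsf L(a)=K(a)(\pi K(a))^+$, and define
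\[
\hat\eta_{s_i}=\sum_{t_j<s_i}\Phi_{t_j}^{-1}\mathsf L(a_{t_j})\pi\Phi_{t_j}(y_{j+1}-y_j),\qquad\hat\xi_{s_i}=\Phi_{s_i}(x+\varphi_{s_i}+\hat\eta_{s_i}).
\]
On $[s_i,s_{i+1})$, let $a_t$ be the first minimizer of $\mathsf Q_i(\hat\xi_{s_i},\cdot)$ in a fixed ordering of $U$.

This defines $u$ recursively. Each decision is a measurable function of the observations up to time $s_i$, so $\lambda u\in\mathscr U$. Also $|u|\le\max_{a\in U}|a|$.

\textbf{Step 3}: The estimation error.

Write $[s]$ for the last point of the fine grid not exceeding $s$. By \eqref{look} and $\pi\Phi\pi=\pi\Phi$, the estimate $\hat\eta_{s_i}$ differs from
\begin{equation}\label{ideal}
\int_0^{s_i}\Phi_{[s]}^{-1}\mathsf L(a_s)\pi\Phi_{[s]}\Phi_s^{-1}\Sigma(u_s)\dd Z_s
\end{equation}
by at most $\lambda^{-1}\Xi_h$. Here $\Xi_h$ is a finite random variable that does not depend on $\lambda$, because $\mathsf L$ is bounded on $U$.

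Since $u_s\in\{0,a_s\}$, we have $\mathsf L(a_s)\pi\Sigma(u_s)=\Sigma(u_s)$. Thus \eqref{ideal} becomes $\eta_{s_i}$ when $[s]$ is replaced by $s$. By It\^o's isometry, it differs from $\eta_{s_i}$ by at most $C\sqrt h$ in $L^2$.

The pauses have total length $hT$. Hence
\[
\E\sup_t|\xi^u_t-\xi^a_t|^2\le Ch,\qquad|\bar J(x;u)-\bar J(x;a)|\le C\sqrt h.
\]
All these constants are independent of $h$ and $\lambda$. Consequently, for each $\gamma>0$,
\[
\lim_{h\to0}\limsup_{\lambda\to\infty}\mathbb P\big(|\hat\xi_{s_i}-\xi^a_{s_i}|>\gamma\big)=0.
\]

The $i$-th integrand in \eqref{regret} is at most $2\max_{a'\in U}|\mathsf Q_i(\xi^a_{s_i},a')-\mathsf Q_i(\hat\xi_{s_i},a')|$. It is also at most $C(1+|\xi^a_{s_i}|^2)$, and the fourth moments of $\xi^a$ are bounded uniformly in $h$ and $\lambda$. By continuity of $\mathsf Q_i$ and uniform integrability,
\[
\limsup_{h\to0}\limsup_{\lambda\to\infty}\bar J(x;u)\le V_0(x).
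\]
It remains to fix a small $h$ and take $\lambda$ large.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Lemma \ref{decomp} and \eqref{hom} give
\begin{equation}\label{lower}
J(x;u)\ge\kappa\|u\|^2-C(1+|x|)(1+|x|+\|u\|),\qquad u\in\mathscr U.
\end{equation}
So the lower limit in (i) is at least $\kappa$.

Let $\varrho>\kappa$. By homogeneity there is $\bar u$ with $\bar J(0;\bar u)-\varrho\|\bar u\|^2=-2$. Apply Proposition \ref{realize} with initial state $0$ and with $R-\varrho I$ in place of $R$. We obtain uniformly bounded controls with $\lambda u^\lambda\in\mathscr U$ and
\[
\bar J(0;u^\lambda)-\varrho\|u^\lambda\|^2\le-1.
\]
By \eqref{hom}, $\|u^\lambda\|$ is bounded away from zero. Lemma \ref{decomp} and \eqref{hom} then yield
\[
J(x;\lambda u^\lambda)\le\varrho\|\lambda u^\lambda\|^2-\lambda^2+C\lambda.
\]
The lower limit is therefore at most $\varrho$, which proves (i). Part (ii) follows from (i) and \eqref{lower}.

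Suppose that $\kappa>0$ and $\lambda\ge1$. Then $v(x)$ is finite by \eqref{hom}. By \eqref{lower} and $J(\lambda x;0)\le C\lambda^2$, only controls with $\|u\|\le C\lambda$ matter for $V(\lambda x)$. For these, Lemma \ref{decomp} gives $J(\lambda x;u)\ge\lambda^2v(x)-C\lambda$.

Conversely, choose $\bar u$ with $\bar J(x;\bar u)\le v(x)+\varepsilon$. Proposition \ref{realize} and Lemma \ref{decomp} give $J(\lambda x;\lambda u^\lambda)\le\lambda^2(v(x)+2\varepsilon)+C\lambda$ for large $\lambda$. This proves (iii). \qed

\section{Homogeneous Relaxed Compensators}\label{sec:comp}

\subsection{A necessary and sufficient condition}

\begin{definition}
A function $p:[0,T]\times\R^n\to\R$ is a homogeneous relaxed compensator if it has the following properties.

(a) It is of class $C^{1,2}$ on $[0,T]\times(\R^n\setminus\{0\})$, and $p(t,\lambda y)=\lambda^2p(t,y)$ for all $\lambda\in\R$.

(b) $p(T,y)\le\langle Ly,y\rangle$ for all $y$.

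(c) For some $\delta>0$ and all $t\in[0,T]$, $y\ne0$, $a\in\R^m$,
\begin{equation}\label{HC}
\begin{aligned}
\partial_tp+\langle\nabla p,Ay+Ba\rangle&+\tfrac12\langle\nabla^2p\,(Dy+Fa),Dy+Fa\rangle\\
&+\tfrac12\tr\big(\Sigma(a)^\top\nabla^2p\,\Sigma(a)\big)+f(t,y,a)\ge\delta|a|^2.
\end{aligned}
\end{equation}
It is called quadratic if $p(t,y)=\langle P_ty,y\rangle$ with $P_t\in\mathbb S^n$.
\end{definition}

For $K=0$ and quadratic $p$, this is a strict form of Condition (RC) in \cite{CNW2025}.

\begin{theorem}\label{compensator}
Under (H1)--(H2), the following are equivalent:

(i) Problem (PO) is coercive at some, or equivalently every, initial state;

(ii) $\kappa>0$;

(iii) there is a homogeneous relaxed compensator.

\noindent Every such compensator satisfies $p(0,x)\le v(x)$.
\end{theorem}

\begin{proof}
The equivalence of (i) and (ii) is part of Theorem \ref{main}.

Assume (iii). By homogeneity, $\nabla^2p$ is bounded, $\nabla p$ is Lipschitz in $y$, and $|\partial_tp|\le C|y|^2$. Convolve $p$ in $y$ with a smooth probability density supported in the ball of radius $\varepsilon$. The resulting function is $C^{1,2}$ everywhere. It satisfies (b) and (c) up to errors bounded by $C\varepsilon(1+|y|+|a|)$. Apply It\^o's formula along \eqref{xi} and let $\varepsilon\to0$. This gives
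\[
\bar J(x;u)\ge p(0,x)+\delta\|u\|^2.
\]
Hence $\kappa\ge\delta$ and $p(0,x)\le v(x)$.

The implication (ii)$\Rightarrow$(iii) is proved in Appendix \ref{appC}.
\end{proof}

\subsection{Cases with a Riccati equation}

\textbf{Condition (R)} There is an orthogonal projection $\PP_*$ of $\R^d$ such that $\Sigma(a)=K(a)\PP_*$ for Lebesgue-almost every $a$.

The condition holds in each of the following cases:
\begin{itemize}
\item $m=1$, with $\PP_*=\PP(1)$;
\item $\pi K\equiv0$, with $\PP_*=0$;
\item $d=1$ and $\pi K\not\equiv0$, with $\PP_*=1$;
\item $\mathcal N=\{0\}$, with $\PP_*=I$.
\end{itemize}
Put $\Gamma_*(a)=K(a)(I-\PP_*)K(a)^\top$ and consider
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot\Pi_t+\Pi_tA+A^\top\Pi_t+D^\top\Pi_tD+Q-\mathcal S_t\mathcal R_t^{-1}\mathcal S_t^\top=0,\\
&\Pi_T=L,\qquad\mathcal R_t>0,\qquad t\in[0,T].
\end{aligned}\right.
\end{equation}
Here $\mathcal S_t=S+\Pi_tB+D^\top\Pi_tF$, and $\mathcal R_t\in\mathbb S^m$ is defined by
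\[
\langle\mathcal R_ta,a\rangle=\langle(R+F^\top\Pi_tF)a,a\rangle+\tr\big(\Pi_tK(a)\PP_*K(a)^\top\big)+\tr\big(\Lambda_t\Gamma_*(a)\big).
\]
The visible noise is weighted by the Riccati solution, and the hidden noise by the Lyapunov solution.

\begin{proposition}\label{riccati}
Under (H1)--(H2) and Condition (R), Problem (PO) is coercive if and only if \eqref{Ric} has a solution. In that case $v(x)=\langle\Pi_0x,x\rangle$.
\end{proposition}

\begin{proof}
Let $\bar J_*$, $\kappa_*$ and $v_*$ belong to the LQ problem obtained from (RD) by replacing $\PP(a)$ with $\PP_*$. Fix $u\in L^2_{\mathscr F}$. By Fubini's theorem, $\bar J(x;u+a)=\bar J_*(x;u+a)$ for almost every constant $a$. Letting $a\to0$ gives $\kappa\le\kappa_*$ and $v\le v_*$.

Suppose that $\kappa>0$, so that $\bar J_*$ is uniformly convex. The solvability of \eqref{Ric} is then classical, compare \cite{SLY2016}, and we recall the argument. Testing $\bar J_*(0;\cdot)$ with $h^{-1/2}a\mathbf 1_{[T-h,T]}$ and letting $h\to0$ gives $\mathcal R_T\ge\kappa_*I$. So a solution exists near $T$. Put $\Theta=-\mathcal R^{-1}\mathcal S^\top$.

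On the interval of existence, completion of squares shows that $\langle\Pi_ty,y\rangle$ is the value from $(t,y)$. Uniform convexity bounds this value by $C|y|^2$ in modulus. Testing from $(t,0)$ with $u=\Theta\xi+h^{-1/2}a\mathbf 1_{[t,t+h]}$ gives $\mathcal R_t\ge\kappa_*I$. These two bounds allow the solution to be continued to $[0,T]$.

Conversely, let $\Pi$ solve \eqref{Ric}. Then $v_*(x)=\langle\Pi_0x,x\rangle$, and comparison with the zero control gives $\Pi\le\Lambda$.

We claim that $\Gamma(a)\ge\Gamma_*(a)$ for every $a$. Choose $a_k\to a$ such that $\Sigma(a_k)=K(a_k)\PP_*$ and $\PP(a_k)$ converges to a projection $\PP'$. Then $\pi K(a)\PP'=\pi K(a)$, so $\PP'\ge\PP(a)$. Therefore $\Gamma_*(a)=K(a)(I-\PP')K(a)^\top\le\Gamma(a)$.

It\^o's formula along \eqref{xi} gives
\[
\begin{aligned}
\bar J(x;u)=\langle\Pi_0x,x\rangle+\E\int_0^T\Big\{&\langle\mathcal R_t(u_t-\Theta_t\xi_t),u_t-\Theta_t\xi_t\rangle\\
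&+\tr\big[(\Lambda_t-\Pi_t)(\Gamma(u_t)-\Gamma_*(u_t))\big]\Big\}\dd t.
\end{aligned}
\]
Both integrands are nonnegative, so $v=v_*$. For $x=0$, Gronwall's inequality gives $\|u\|\le C\|u-\Theta\xi\|$. Hence $\kappa>0$, and Theorem \ref{main} applies.
\end{proof}

\section{Limits of the Riccati Approach}\label{sec:limits}

In both examples below, $T=1$, $A=D=F=0$, and the only additive noise is that of the sensor.

\subsection{Computational complexity}

Take a graph with vertices $1,\dots,k$, a nonempty edge set $\mathsf E$ and clique number $\omega$. The control is $(u,w)\in\R^k\times\R^{\mathsf E}$, and $Z$ is $k$-dimensional. For $c\in[0,1]$, consider
\begin{equation}\label{graph}
\begin{gathered}
\dd X^0=\langle u,\dd Z\rangle,\qquad\dd X^{ij}=w_{ij}\,\dd t+u_i\,\dd Z^j+u_j\,\dd Z^i\quad(\{i,j\}\in\mathsf E),\\
\dd Y=X^0\dd t+\dd\overline W,\\
J=\E\Big[\int_0^1\Big\{\sum_{i=1}^k(c-\deg i)u_i^2+|w|^2\Big\}\dd t+\sum_{\{i,j\}\in\mathsf E}|X^{ij}_1|^2\Big].
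\end{gathered}
\end{equation}

\begin{theorem}\label{hard}
Let $c_*=1-1/\omega$. Problem \eqref{graph} is coercive if $c>c_*$, and its value is $-\infty$ if $c<c_*$. Moreover $|\kappa|\ge|c-c_*|/6$.

Consequently, for rational data satisfying (H1)--(H2), it is NP-hard to decide whether $V(0)=-\infty$. This remains true for scalar $Y$ and under the promise $|\kappa|\ge1/(12m^2)$.
\end{theorem}

\begin{proof}
Here $\mathcal N=\{x^0=0\}$ and $\Lambda\equiv L$. The projection is $uu^\top/|u|^2$ for $u\ne0$, and zero for $u=0$. The total variance rate of the edge coordinates is $\sum_i(\deg i)u_i^2$. Its visible part is
\[
\phi(u)=\frac4{|u|^2}\sum_{\{i,j\}\in\mathsf E}u_i^2u_j^2,\qquad\phi(0)=0.
\]
The Motzkin--Straus theorem \cite{MS1965} states that the maximum of $\sum_{\{i,j\}\in\mathsf E}y_iy_j$ over the unit simplex is $c_*/2$. Thus $\max_{|u|=1}\phi(u)=2c_*\le2$.

Let $\xi'$ collect the edge coordinates of $\xi$. Put $\Pi_t=1/(2-t)\in[\frac12,1]$ and $\tilde w=w+\Pi\xi'$. For zero initial state, It\^o's formula for $\Pi_t|\xi'_t|^2$ and for $|\xi'_t|^2$ gives
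\begin{gather}
\bar J(0;(u,w))=\E\int_0^1\big\{|\tilde w_t|^2+c|u_t|^2-(1-\Pi_t)\phi(u_t)\big\}\dd t,\label{cliqueJ}\\
\sup_t\E|\xi'_t|^2\le\|\tilde w\|^2+2\|u\|^2.\label{cliqueX}
\end{gather}

Let $c>c_*$. Then \eqref{cliqueJ} is at least $(c-c_*)(\|\tilde w\|^2+\|u\|^2)$. By \eqref{cliqueX}, $\|u\|^2+\|w\|^2\le5(\|\tilde w\|^2+\|u\|^2)$. Hence $\kappa\ge(c-c_*)/5$.

Let $h=c_*-c>0$. Take $\tilde w=0$, and let $u$ be a unit maximizer of $\phi$ on $[0,h]$ and zero afterwards. Since $\Pi_t-\frac12\le t/2$, the cost \eqref{cliqueJ} is at most $\int_0^h(t-h)\dd t=-h^2/2$. By \eqref{cliqueX}, $\|u\|^2+\|w\|^2\le3h$. Hence $\kappa\le-h/6$. Theorem \ref{main} now gives the first assertions.

Given an integer $2\le j\le k$, take $c=(2j-3)/(2j-1)$. Then $V(0)=-\infty$ exactly when $\omega\ge j$, and $|c-c_*|\ge1/(2k^2)\ge1/(2m^2)$. Deciding whether $\omega\ge j$ is NP-complete \cite{K1972}, and the data of \eqref{graph} are computed from the graph in polynomial time.
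\end{proof}

\subsection{Quadratic compensators do not suffice}

Let the state be $(X^0,X^1,X^2)\in\R\times\R^k\times\R^k$ and the control be $(u,w,z)\in\R^k\times\R^k\times\R$. The hidden noise consists of two independent $k$-dimensional Brownian motions $Z$ and $Z'$. Consider
\begin{equation}\label{norm}
\begin{gathered}
\dd X^0=\langle u,\dd Z\rangle,\qquad\dd X^{1,j}=w_j\,\dd t+u_j\,\dd Z^j,\qquad\dd X^2=z\,\dd Z',\\
\dd Y=(X^0,X^2)\dd t+\dd\overline W,\\
J=\E\Big[\int_0^1\big\{|u|^2+|w|^2+cz^2+2\langle u,X^2\rangle\big\}\dd t+k^2|X^1_1|^2\Big].
\end{gathered}
\end{equation}

\begin{theorem}\label{noquad}
Let $k\ge400$ and $4\mathrm e\log k\le c\le k/6$; this interval is nonempty. Then Problem \eqref{norm} is coercive, it has no quadratic relaxed compensator, and $v$ is not a quadratic form.
\end{theorem}

\begin{proof}
The subspace $\mathcal N$ is spanned by the $X^1$ coordinates, and $\Lambda\equiv L$. The hidden variance costs $k^2\psi(u)$, where
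\[
\psi(u)=|u|^{-2}\sum_{i\ne j}u_i^2u_j^2,\qquad\psi(0)=0.
\]
The second component of the noise is fully visible, so $\dd\xi^2=z\,\dd Z'$. Write $|\cdot|_\nu$ for the $\ell^\nu$ norm. The Cauchy--Schwarz inequality gives
\[
|u|_1^2\le|u|^2+k|u|\sqrt{\psi(u)}\le\tfrac32|u|^2+\tfrac12k^2\psi(u).
\]
Take $\nu=2\log k$. For all $y\in\R^k$,
\[
|u|^2+k^2\psi(u)+2\langle u,y\rangle\ge\tfrac14|u|^2+\tfrac12|u|_1^2-2|u|_1|y|_\infty\ge\tfrac14|u|^2-2|y|_\nu^2.
\]
The function $|y|_\nu^2$ has a Lipschitz gradient. For $y\ne0$, H\"older's inequality gives
\[
\tfrac12\Delta|y|_\nu^2\le(\nu-1)|y|_\nu^{2-\nu}\sum_j|y_j|^{\nu-2}\le(\nu-1)k^{2/\nu}=\mathrm e(\nu-1).
\]
By mollification and It\^o's formula, $\E|\xi^2_t|_\nu^2\le|\xi^2_0|_\nu^2+\mathrm e(\nu-1)\|z\|^2$. Since $c-2\mathrm e(\nu-1)\ge2\mathrm e$, we obtain
\begin{equation}\label{normlow}
\bar J\big((0,0,y);(u,w,z)\big)\ge\tfrac14\|(u,w,z)\|^2-2|y|_\nu^2.
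\end{equation}
Thus $\kappa\ge1/4$, and the problem is coercive.

Let $\mathbf e_j$ be a coordinate vector and start from $(0,0,\mathbf e_j)$. Use $z=0$, $u=-\frac13\mathbf e_j\mathbf 1_{[0,1/2]}$ and $w=-\Pi\xi^1$, where $\Pi_t=(k^{-2}+1-t)^{-1}$. Then $\psi(u)=0$, and It\^o's formula for $\Pi_t|\xi^1_t|^2$ gives
\begin{equation}\label{normup}
v(0,0,\mathbf e_j)\le\int_0^{1/2}\Big(\frac{1+\Pi_t}9-\frac23\Big)\dd t\le-\frac16.
\end{equation}

Suppose that $\langle P_ty,y\rangle$ is a compensator, and let $P^{22}$ be its $X^2$ block. Theorem \ref{compensator} and \eqref{normup} give $\tr P^{22}_0\le-k/6$. Now take $t=0$ and $a=(0,0,1)$ in \eqref{HC}, and let $y\to0$. This gives $c+\tr P^{22}_0>0$, which contradicts $c\le k/6$.

Finally, suppose that $v$ is a quadratic form. By \eqref{normup}, the average of $v(0,0,y)$ over $y\in\{-1,1\}^k$ is at most $-k/6$. By \eqref{normlow}, it is at least $-2\mathrm e$. This is impossible for $k\ge400$.
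\end{proof}

\begin{remark}
The last assertion does not depend on indefiniteness. Remove the control $z$ and add $|X^2|^2$ to the running cost, which becomes $|u+X^2|^2+|w|^2$. This adds $|y|^2$ to both bounds on $v(0,0,y)$, so $v$ is still not quadratic. By Theorem \ref{main}(iii), the partially observed value need not be asymptotically quadratic even for nonnegative costs with $R>0$.
\end{remark}

\section{Application}\label{sec:application}

We return to Problem (EX). For $a\in\R^d$, put
\[
\phi(a)=\frac{\langle a,Ma\rangle^2}{|Ma|^2}\le|a|^2,
\]
with $\phi(a)=0$ when $Ma=0$.

\begin{proposition}
For every $\tilde\sigma\ne0$, the supremum in Problem (EX) is $s_T$, where
\begin{equation}\label{sharpe}
\dot s_t=\sup_{a\ne0}\frac{\langle\mu,a\rangle^2}{|a|^2-\frac{s_t}{1+s_t}\phi(a)},\qquad s_0=0.
\end{equation}
\end{proposition}

\begin{proof}
The right side of \eqref{sharpe} is locally Lipschitz in $s\ge0$ and lies between $|\mu|^2$ and $(1+s)|\mu|^2$. So there is a unique global solution.

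Take $X=(x-c,x')$ and $J=\E|x_T-c|^2$. Then $\mathcal N=\R\times\{0\}$, and $J=\bar J$ on $\mathscr U$ by Lemma \ref{decomp}. The common noise is absent from this model. It could only serve as a randomization, and the strategies of Proposition \ref{realize} do not use it here.

Let $\xi^1$ be the first coordinate of the reduced state. Its drift is $\langle\mu,u\rangle$ and its variance rate is $\phi(u)$. For any $C^1$ function $\Pi$ with $\Pi_T=1$,
\begin{equation}\label{mv}
\bar J=\Pi_0c^2+\E\int_0^T\big\{\dot\Pi_t|\xi^1_t|^2+2\Pi_t\xi^1_t\langle\mu,u_t\rangle+|u_t|^2-(1-\Pi_t)\phi(u_t)\big\}\dd t.
\end{equation}
For $\Pi_t=\exp(-2|\mu|^2(T-t))$, the integrand is at least $\Pi_t|u_t|^2/2$. Hence $\kappa>0$.

Now take $\Pi_t=1/(1+s_{T-t})$. By \eqref{sharpe}, the infimum of the integrand over $u_t$ is zero. Given $\varepsilon>0$, choose a piecewise constant function $\theta$ with $|\theta_t|\le|\mu|$ such that the feedback $u_t=\theta_t\xi^1_t$ makes the integrand at most $\varepsilon|\xi^1_t|^2$. By \eqref{props}, the closed-loop equation is linear, and its second moments are bounded uniformly in $\varepsilon$. It follows that $v(-c,0)=c^2/(1+s_T)$.

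Thus $V(-c,0)/c^2\ge1/(1+s_T)$ for all $c\ne0$, and Theorem \ref{main}(iii) gives equality in the limit $c\to\infty$. For nonzero $u$, we have $\E x_T^2>0$ because $\kappa>0$, and
\[
\inf_{c\ne0}\frac{\E|x_T-c|^2}{c^2}=\frac{\operatorname{Var}(x_T)}{\operatorname{Var}(x_T)+(\E x_T)^2}.
\]
Taking the infimum over $u$ proves the claim.
\end{proof}

If $M$ is a positive multiple of the identity, then $s_T=\exp(|\mu|^2T)-1$, the full-information value of \cite{ZL2000}. If $M=0$, then $s_T=|\mu|^2T$. If $M$ has two different nonzero entries, then $\phi$ is not a quadratic form. The choice of portfolio in \eqref{sharpe} then trades expected return against the information carried by the report.

\section{Conclusion}

For time-invariant systems with observed common noise and an independent hidden control-dependent noise, we have determined the well-posedness threshold of the indefinite LQ problem for every linear sensor with nondegenerate noise. A reflection of the hidden noise gives the lower bound, and strategies with short pauses show that it is sharp. Relaxed compensators still characterize coercivity if they are only required to be homogeneous. Quadratic compensators are not enough, and no polynomial-time test for well-posedness exists unless P${}={}$NP.

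The critical case $\kappa=0$ and the construction of mean-field equilibria for $\kappa>0$ are not treated here. Hidden noise that multiplies the state also lies outside the method, because a pause in the control does not silence it.

\appendix

\section{Proof of Lemma \ref{law}}\label{appA}

We regard $b,\bar b,\tilde b$ as functionals of $W^0$. Put $h=\tilde\sigma^{-1}(GX+Hu+\tilde b)$ and
\[
\tau_k=T\wedge\inf\Big\{t:\int_0^t(|h_s|^2+|u_s|^2)\dd s\ge k\Big\},\qquad\beta_t=\overline W_t+\int_0^{t\wedge\tau_k}h_s\,\dd s.
\]
By Girsanov's theorem, $(W^0,W,\beta,Z)$ is a standard Brownian motion under an equivalent measure $\mathbb Q$ with
\[
\frac{\dd\mathbb P}{\dd\mathbb Q}=\exp\Big(\int_0^{\tau_k}\langle h_s,\dd\beta_s\rangle-\frac12\int_0^{\tau_k}|h_s|^2\dd s\Big).
\]

Let $\tilde u$ equal $\alpha(\tilde\sigma\beta,W^0)$ until the time integral of its square reaches $k$, and zero afterwards. Let $\tilde X$ be the strong solution of the linear equation obtained from \eqref{state} by using $\tilde u$ and replacing $\dd\overline W$ with
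\[
\dd\beta-\tilde\sigma^{-1}(G\tilde X+H\tilde u+\tilde b)\dd t.
\]
On $[0,\tau_k]$ we have $Y=\tilde\sigma\beta$. Hence $u=\tilde u$ there, and $X=\tilde X$ by pathwise uniqueness.

It follows that $\tau_k$, $\overline W$, $Y_{\cdot\wedge\tau_k}$ and $\dd\mathbb P/\dd\mathbb Q$ are functionals of $(W^0,W,\beta,Z)$ that depend only on $k$, $\alpha$ and the data. This determines the $\mathbb P$-law of $(W^0,W,\overline W,Z,Y_{\cdot\wedge\tau_k})$. Since $\mathbb P(\tau_k<T)\to0$, the lemma follows. \qed

\section{Proof of Lemma \ref{gram}}\label{appB}

The kernel contains $\mathcal N$ because $\Phi_\tau\mathcal N=\mathcal N\subset\ker G$. A vector in the kernel may depend on the whole path, so we prove the converse pathwise.

For each product $w$ of $A$ and $D$,
\begin{equation}\label{word}
Gw\Phi_\tau=Gw\Phi_s+\int_s^\tau GwA\Phi\,\dd\tau'+\int_s^\tau GwD\Phi\,\dd W^0.
\end{equation}
There are countably many such products. By a diagonal argument, there are a sequence of partitions of $[s,t]$ and an event of probability one on which the following hold for all $w$:
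\begin{itemize}
\item the sums of $(\Delta Gw\Phi)^\top(\Delta Gw\Phi)$ over the increments converge to $\int_s^t(GwD\Phi)^\top GwD\Phi\,\dd\tau$;
\item the left-point Riemann sums converge uniformly to the stochastic integral in \eqref{word}.
\end{itemize}

Fix a path in this event and a vector $y$ with $Gw\Phi y=0$ on $[s,t]$. The first convergence gives $GwD\Phi y=0$ on $[s,t]$. The second then shows that the stochastic integral in \eqref{word} annihilates $y$. Hence $GwA\Phi y=0$ on $[s,t]$ as well.

If $y$ lies in the kernel, then $G\Phi y=0$ on $[s,t]$. By induction, $Gw\Phi_sy=0$ for all $w$. Thus $\Phi_sy\in\mathcal N$, and so $y\in\mathcal N$. \qed

\section{Proof of (ii)$\Rightarrow$(iii) in Theorem \ref{compensator}}\label{appC}

\noindent\textbf{Step 1}: A perturbed value function.

Let $0<\varepsilon\le\delta$ be small, and put $c=1-2\varepsilon/T$. Give the controller an additional matrix-valued control $g$ with $|g_s-I|\le\varepsilon$, and consider
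\[
\dd\chi=c^{-1}g(Ag^{-1}\chi+Bu)\dd s+c^{-1/2}g\big[(Dg^{-1}\chi+Fu)\dd W^0+\Sigma(u)\dd Z\big],\quad\chi_t=y.
\]
Put $f^\delta(s,y,a)=f(s,y,a)-2\delta(|y|^2+|a|^2)$. Let $w(t,y)$ be the infimum of
\begin{equation}\label{shaken}
\E\Big[\int_t^Tf^\delta(s,\chi_s,u_s)\dd s+\langle(L-2\delta I)\chi_T,\chi_T\rangle\Big]
\end{equation}
over controls $(u,g)$ adapted to the increments of $(W^0,Z)$ after $t$.

Let $\xi$ be the reduced state with the same initial pair and the same $u$. The standard estimate gives $\E\sup_s|\chi_s-\xi_s|^2\le C\varepsilon^2(|y|^2+\|u\|^2)$. Extending $u$ by zero to $[0,t)$ and arguing as in \eqref{hom}, we see that \eqref{shaken} is at least $(\kappa/2-C\delta)\|u\|^2-C|y|^2$. Fix $\delta$ so that $C\delta\le\kappa/2$. Comparison with the zero control then gives
\begin{equation}\label{wbound}
-C|y|^2\le w(t,y)\le\langle(L-2\delta I)y,y\rangle+C(T-t)|y|^2,
\end{equation}
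with $C$ independent of $\varepsilon$. Moreover $w(t,\lambda y)=\lambda^2w(t,y)$.

Regard each control as a functional of the Brownian motion restarted at $t$. Its cost is then continuous in $(t,y)$. So $w$ is upper semicontinuous, and it is the infimum of countably many such costs.

Use a constant control $(a,g)$ on $[t,t']$. At time $t'$, switch to the best of the first $k$ of these countably many controls. Letting $k\to\infty$, monotone convergence gives
\begin{equation}\label{dpp}
w(t,y)\le\E\Big[\int_t^{t'}f^\delta(s,\chi_s,a)\dd s+w(t',\chi_{t'})\Big].
\end{equation}

\noindent\textbf{Step 2}: Removing the perturbation.

For $0<\vartheta<2\varepsilon$ and $|g-I|<\varepsilon$, put
\[
w^{\vartheta,g}(t,y)=w(\vartheta+ct,gy),\qquad t\in[0,T].
\]
Let $\xi$ solve \eqref{xi} from $(t,y)$ with the constant control $a$. By Brownian scaling, the process $\vartheta+cs\mapsto g\xi_s$ has the law of $\chi$ under the constant control $(a,g)$. Since $\Lambda$ is Lipschitz, for small $\varepsilon$ we have
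\[
c\,f^\delta(\vartheta+cs,gy,a)\le f(s,y,a)-\delta|a|^2\qquad\text{for all }s,y,a.
\]
Thus \eqref{dpp} gives
\begin{equation}\label{sub}
w^{\vartheta,g}(t,y)\le\E\Big[\int_t^{t'}\big(f(s,\xi_s,a)-\delta|a|^2\big)\dd s+w^{\vartheta,g}(t',\xi_{t'})\Big].
\end{equation}
For small $\varepsilon$, \eqref{wbound} also gives $w^{\vartheta,g}(T,y)\le\langle Ly,y\rangle$.

\noindent\textbf{Step 3}: Smoothing.

Let $p$ be the average of $w^{\vartheta,g}$ against a smooth probability density with compact support in the above open set of pairs $(\vartheta,g)$. Then $p$ is homogeneous, satisfies (b), and satisfies \eqref{sub}.

Near a point $y_0\ne0$, write $y=\mathsf k(y)y_0$ with $\mathsf k(y)=I+(y-y_0)y_0^\top/|y_0|^2$. The substitution $(\vartheta,g)\mapsto(\vartheta+ct,g\mathsf k(y))$ moves all dependence on $(t,y)$ into the density and the Jacobian. Hence $p$ is smooth for $y\ne0$.

Finally, subtract $p(t,y)$ from both sides of \eqref{sub} for $p$, divide by $t'-t$, and let $t'\downarrow t$. Since $p$ has quadratic growth and is smooth near $(t,y)$, It\^o's formula yields \eqref{HC} for $t<T$ and $y\ne0$. The case $t=T$ follows by continuity. \qed

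\end{document}
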